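# LIMIT LAWS OF THE SCENARIO APPROACH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $y_N^*$ be the min-max of $N$ independent and identically distributed lower semicontinuous convex functions on a closed convex subset of $\mathbb R^d$, with $d\ge1$ fixed. This paper determines all the nondegenerate laws to which $y_N^*$ can converge after an affine normalization. They are obtained from the extreme value laws $\exp(-(1+\gamma t)^{-1/\gamma})$ by replacing $e^{-s}$ with an explicit transform of a nonincreasing function $\kappa:(1,\infty)\to[0,1]$. No regularity is required of the distribution or of the normalizing constants. Every pair $(\gamma,\kappa)$ occurs in every dimension, the value $+\infty$ being allowed for the functions, and none of the laws is Gaussian. The minimizer behaves differently. Among problems satisfying a coercivity assumption, with lexicographic tie-break, one of its coordinates can be asymptotically Gaussian at rate $N^{-\alpha}$, $\alpha>0$, if and only if $\alpha\le1/2$.

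**Key words.** scenario approach, min-max optimization, chance constraints, extremal types theorem, Helly-type theorems

**AMS subject classifications.** 90C15, 90C47, 60G70, 52A35

## 1. Introduction

In its min-max form, the scenario approach [5, 6] draws $N$ independent scenarios $\delta^{(1)},\dots,\delta^{(N)}$ from a probability space $(\Delta,\mathcal F,\mathsf P)$. Each scenario $\delta$ carries a convex function $f_\delta$ on a set $\mathcal X\subseteq\mathbb R^d$, and one computes

$$y_N^*=\inf_{x\in\mathcal X}\hat f_N(x),\qquad \hat f_N(x)=\max_{i=1,\dots,N}f_{\delta^{(i)}}(x),\tag{1}$$

together with a minimizer $x_N^*$. Two deterministic problems stand behind (1). The first is the chance-constrained problem, whose value at risk $\varepsilon$ is

$$J(\varepsilon)=\inf\{y:\ \mathsf P[f_\delta(x)>y]\le\varepsilon\text{ for some }x\in\mathcal X\}.\tag{2}$$

The second is Ramponi's *essential robust problem*, the minimization of $\mathbf L(x)=\operatorname{ess\,sup}_\delta f_\delta(x)$. It identifies the limit of (1).

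**Theorem 1** (Ramponi [20, Theorems 14 and 15]). *Under Assumptions 1 and 2 below, $y_N^*\to y^{**}:=\inf\mathbf L\in(-\infty,+\infty]$ almost surely. If $\mathbf L$ is proper and has a unique minimizer $x^{**}$, then $x_N^*\to x^{**}$ almost surely.*

For sample average approximation, a consistency theorem is followed by a central limit theorem. Ramponi observes that the central limit theorem does not apply to (1), and shows that the error may decay like an arbitrarily small power of $N$ [20, section 2.3]. This leaves a question: *what takes its place?* In other words, which laws can arise as the limit of $(y_N^*-b_N)/a_N$?

If the functions $f_\delta$ are constant, $y_N^*$ is an ordinary maximum, and the answer is the theorem of Fisher, Tippett, and Gnedenko. A single decision variable already produces something else.

*Example 1.* Let $\mathcal X=\mathbb R$ and $f_\delta(x)=ax+b$, with $\delta=(a,b)$ uniform on $[-1,1]^2$, as in [20, Example 2]. Then $y^{**}=1$. Fix $s>0$, let $t=2s/N$, and plot the points $(a^{(i)},(1-b^{(i)})/t)$. They have density $t/4$ on $[-1,1]\times[0,2/t]$, and $y_N^*<1-t$ if and only if some line through $(0,1)$ passes below all of them.

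Except on an event of probability $2^{-N}$, it suffices to take the line of least slope $m$ joining $(0,1)$ to a point with $a^{(i)}>0$, and to check that the other points lie above it. The area of $[-1,1]\times[0,\infty)$ below this line is $A(m)=2$ if $|m|\le1$, and $A(m)=(1+|m|)^2/(2|m|)$ otherwise. The area swept in $\{a>0\}$ as the slope varies is $\mu(dm)=dm/2$ for $m\ge-1$, and $dm/(2m^2)$ otherwise. Slopes with $|m|>2/t-1$ contribute at most $N(3/4)^{N-1}$. Hence

$$\mathsf P^N[y_N^*<1-t]=\frac{Nt}4\int_{|m|\le 2/t-1}\Big(1-\frac{tA}4\Big)^{N-1}d\mu+o(1)\ \longrightarrow\ \frac s2\int e^{-sA/2}d\mu .$$

Since $\mu\{A\le2w\}=1+2\sqrt{w^2-w}$ for $w\ge1$, this reads

$$\mathsf P^N\Big[\tfrac N2(1-y_N^*)>s\Big]\ \longrightarrow\ s^2\int_1^\infty e^{-sw}\Big(\tfrac12+\sqrt{w^2-w}\Big)dw.\tag{3}$$

The limit is not one of the classical extreme value laws. □

The main result of this paper is the complete list of the limit laws of $y_N^*$ in dimension $d$. It shows, in particular, that no convex scenario problem has an asymptotically Gaussian value, whatever the normalization. The second result concerns $x_N^*$. Here a Gaussian limit is possible, but never with an exponent better than the $1/2$ of averaging.

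**Structure of the paper.** Section 2 states the assumptions, describes the results, and compares them with earlier work. Section 3 studies the probability that $y_N^*$ lies below a fixed level. Section 4 proves the classification (Theorems 8 and 13). Section 5 treats $x_N^*$, and section 6 treats programs with linear cost and random constraint sets. Section 7 lists some open questions.

## 2. Formalization of the problem

### 2.1. Assumptions and conventions

The following assumption is in force throughout.

**Assumption 1.** *The set $\mathcal X\subseteq\mathbb R^d$, $d\ge1$, is nonempty, closed, and convex. Every $f_\delta:\mathcal X\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and $(\delta,x)\mapsto f_\delta(x)$ is jointly measurable.*

Probability spaces are completed, so the infima and selections used below are measurable [21, Chapter 14]. The next assumption is that of [20]. It is needed only when $x_N^*$ or $y^{**}$ is involved.

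**Assumption 2.** *For every $N$, $\hat f_N$ is almost surely proper. For some $N$, with positive probability $\hat f_N$ is coercive, that is, its sublevel sets are bounded.*

Under Assumption 2, almost surely $\hat f_N$ is coercive for all large $N$ [20, Lemma 10]. When $\hat f_N$ is coercive and proper, $x_N^*$ denotes its lexicographically first minimizer. Otherwise $x_N^*$ is an arbitrary fixed point.

Convergence in distribution is denoted by $\Rightarrow$. A *limit law* of $y_N^*$ is a distribution function $G$ on $\mathbb R$, not concentrated at one point, such that

$$(y_N^*-b_N)/a_N\Rightarrow G\quad\text{for some }a_N>0,\ b_N\in\mathbb R.\tag{4}$$

Two laws have the same *type* if they differ by an increasing affine map.

For $\gamma\in\mathbb R$ let

$$r_\gamma(t)=(1+\gamma t)^{-1/\gamma}\quad(1+\gamma t>0),\qquad h_\gamma(s)=\frac{s^{-\gamma}-1}{\gamma}\quad(s>0),$$

with $r_0(t)=e^{-t}$ and $h_0(s)=-\log s$. These functions are decreasing and inverse to each other. I extend $r_\gamma$ to a continuous nonincreasing map $\mathbb R\to[0,\infty]$.

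Two classical facts will be used [15, Theorems 1.2.3 and 1.4.1].

- *Convergence of types.* If two affine normalizations of one sequence of laws have nondegenerate limits, then the limits have the same type.
- *Max-stable laws.* If $F$ is nondegenerate and $F^j$ has the type of $F$ for all $j\in\mathbb N$, then $F$ has the type of $e^{-r_\gamma}$ for some $\gamma$.

### 2.2. The limit laws: main results

**Definition 2.** *A* profile *is a nonincreasing function $\kappa:(1,\infty)\to[0,1]$. Profiles that agree almost everywhere are identified. Let*

$$\varphi_\kappa(s)=\frac{s^{d+1}}{d!}\int_1^\infty e^{-sw}\big(w-\kappa(w)\big)^d\,dw,\qquad G_{\gamma,\kappa}(t)=\varphi_\kappa(r_\gamma(t)),$$

*with $\varphi_\kappa(0)=1$ and $\varphi_\kappa(\infty)=0$.*

The profiles $\kappa\equiv1$ and $\kappa\equiv0$ give the two sides of the inequality

$$e^{-s}\le\varphi_\kappa(s)\le Q(s):=e^{-s}\sum_{j=0}^d\frac{s^j}{j!}.\tag{5}$$

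They yield the limit laws of the largest and of the $(d+1)$st largest observation in a scalar sample. Example 1 has $d=1$, $\gamma=-1$, and $\kappa(w)=w-\frac12-\sqrt{w^2-w}$.

The results are as follows.

- The limit laws of $y_N^*$ in dimension $d$ are exactly the laws of type $G_{\gamma,\kappa}$. Distinct pairs $(\gamma,\kappa)$ give distinct types (Theorems 8 and 13).
- When a limit law exists, the chance-constrained value $J$ determines $\gamma$ and the normalizing constants (Proposition 7).
- Under Assumption 2, if a normalized function of $x_N^*$ has a nondegenerate limit with tails at most $\exp(-ct^p)$, then its scale is at least $N^{-1/p-o(1)}$. The exponent is sharp, and Gaussian limits attain it for $p=2$ (section 5).

As for ordinary maxima, a given problem need not have a limit law.

### 2.3. Comparison with the literature

For the *violation probability* of the solution, Campi and Garatti [7] found a universal bound that is exact for fully supported problems. For the *value*, the general results known to me are inequalities. Calafiore [4] compares $y_N^*$ from both sides with chance-constrained values. The papers [13, 18, 23] bound its distance from the robust value under regularity assumptions. Asymptotic scaling laws under tail assumptions are studied in [2, 9].

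The closest work computes limit distributions in structured models through Poisson approximation of the sampled constraints: see Pflug [19], Knight [14], Chernozhukov [8], and, for random concave envelopes, Baxendale and Wong [1]. Example 1 is a computation of this kind. These works assume a regular model and derive its limit, whereas here only the existence of a limit is assumed. The limit theorems of Meitz and Shapiro [16] concern min-max problems for sample *averages*, which behave differently.

The classical proof of the extremal types theorem rests on the identity $\mathsf P^{mN}[y^*_{mN}<y]=\mathsf P^N[y_N^*<y]^m$, which fails for (1). Proposition 7 recovers max-stability from the far left tail of the limit law instead.

The restriction on $\kappa$ comes from combinatorial convexity. Section 3 is a large-family form of Kalai's theorem [11], conjectured by Eckhoff, on the numbers of intersecting subfamilies of a family of convex sets. I use it as a tool and claim no novelty for it. The proof included here uses the known correspondence between nerves and monomial ideals [12, 17]. Wagner and Welzl [22] made a similar passage from face numbers to probabilities for the upper bound theorem.

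## 3. The law of $y_N^*$ at a fixed level

For $y\in\mathbb R$ let

$$p_N(y)=\mathsf P^N[y_N^*<y],\qquad v(y)=\inf_{x\in\mathcal X}\mathsf P[f_\delta(x)\ge y].$$

Thus $p_N(y)$ is the probability that $N$ independent convex sets $\{f_{\delta^{(i)}}<y\}$ have a common point. The function $v$ is nonincreasing, and by (2) it is an inverse of $J$:

$$v(y)<\varepsilon\ \text{ implies }\ J(\varepsilon)\le y,\qquad v(y)>\varepsilon\ \text{ implies }\ J(\varepsilon)\ge y.\tag{6}$$

Call $g:(0,1)\to[0,1]$ *admissible* if $g(w)\le w$ for all $w$, and

$$g(w')\ge g(w)+w'-w\quad\text{whenever }w'>w\text{ and }g(w)>0.$$

Admissible functions are nondecreasing, and their pointwise limits are admissible. Put $c_N=N!/(d!\,(N-d-1)!)$.

**Lemma 3.** *Let $C_1,\dots,C_n\subseteq\mathbb R^d$ be convex, $n\ge d+1$. Let $q_N$ be the probability that $N$ of them, drawn uniformly with replacement, have a common point. There is an admissible $g$ such that*

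$$q_N=c_N\int_0^1(1-w)^{N-d-1}g(w)^d\,dw\quad\text{for all }N\ge d+1.\tag{7}$$

*Proof.* If all the sets meet, take $g(w)=w$. Otherwise let $K$ be their nerve, the family of the sets $\sigma\subseteq\{1,\dots,n\}$ with $C_\sigma:=\bigcap_{i\in\sigma}C_i\ne\varnothing$. Here $C_\varnothing=\mathbb R^d$. In $S=\mathbb R[t_1,\dots,t_n]$, let $I$ be the proper ideal generated by the monomials $\prod_{i\notin\sigma}t_i$, $\sigma\in K$.

*Reduction to $d+1$ variables.* The link of $\sigma\in K$ is the nerve of the convex sets $C_i\cap C_\sigma$, $i\notin\sigma$. Its reduced homology vanishes in degrees $\ge d$. Indeed, the sets can be replaced by polytopes without changing the nerve, which is then homotopy equivalent to a compact polyhedron in $\mathbb R^d$.

By Hochster's formula [17, Corollary 1.40], the $j$th Betti number of $I$ is $\sum_{\sigma\in K}\dim\tilde H_{j-1}(\operatorname{link}\sigma)$. Thus $I$ has projective dimension at most $d$. The Auslander–Buchsbaum formula then gives $\operatorname{depth}S/I\ge n-d-1$. Since the field is infinite, $S/I$ has a regular sequence of $n-d-1$ linear forms [3, sections 1.3 and 1.5].

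Factoring out these forms multiplies the Hilbert series of $S/I$ by $(1-z)^{n-d-1}$ and leaves a quotient of a polynomial ring in $d+1$ variables. Passing to an initial ideal preserves the Hilbert series. We obtain a monomial ideal $I'$ in $d+1$ variables such that

$$(1-z)^n\operatorname{Hilb}(I;z)=(1-z)^{d+1}\operatorname{Hilb}(I';z).\tag{8}$$

*Translation into probabilities.* Inclusion–exclusion over the generators of $I$ gives a finite sum $\mathbb 1(t^a\in I)=\sum_be_b\mathbb 1(a\ge b)$, where the $b$ are 0–1 vectors. Define $e'_b$ in the same way for $I'$, where $b$ now has nonnegative integer entries. With $|b|$ the sum of the entries, (8) says that

$$\sum_be_bz^{|b|}=\sum_be'_bz^{|b|}.$$

Let $a$ be the indicator vector of the indices that are *not* drawn. The drawn sets meet if and only if $t^a\in I$. Hence $q_N=\sum_be_b(1-|b|/n)^N$.

Let $A$ be the union of the orthants $b/n+[0,\infty)^{d+1}$ over the exponents $b$ of the generators of $I'$. Let $D=(D_0,\dots,D_d)$ be the first $d+1$ spacings of $N$ uniform points in $[0,1]$. Since $\Pr[D\ge b/n]=(1-|b|/n)_+^N$,

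$$\Pr[D\in A]=\sum_be'_b(1-|b|/n)_+^N=q_N.$$

*Slicing.* Let $\Sigma$ be the standard $d$-simplex in $\mathbb R^{d+1}$ and let $A_w=A\cap w\Sigma$. Define $g(w)=(\operatorname{vol}_dA_w/\operatorname{vol}_d\Sigma)^{1/d}\le w$. The sum of the $D_j$ has density $c_Nw^d(1-w)^{N-d-1}$, and given that it equals $w$, $D$ is uniform on $w\Sigma$. This gives (7).

Finally, $A_{w'}\supseteq A_w+(w'-w)\Sigma$ for $w'>w$. The Brunn–Minkowski inequality for compact sets therefore shows that $g$ is admissible. ∎

**Proposition 4.** *Fix $y$ and let $v=v(y)$. There is a nonincreasing $k:(v,1)\to[0,v]$ such that, for all $N\ge d+1$,*

$$p_N(y)=c_N\int_v^1(1-w)^{N-d-1}\big(w-k(w)\big)^d\,dw.\tag{9}$$

*In particular, one recovers the known bounds (compare [4, 7])*

$$(1-v)^N\le p_N(y)\le\sum_{j=0}^d\binom Njv^j(1-v)^{N-j}.\tag{10}$$

*Proof.* Apply Lemma 3 to the sets $\{f_{\delta^{(i)}}<y\}$, $i\le n$, of an infinite sample. For fixed $N$, the resulting probability $q_N$ differs by at most $N^2/n$ from a bounded $U$-statistic with mean $p_N(y)$. By the strong law for $U$-statistics, we can fix a realization along which it tends to $p_N(y)$ for every $N$.

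By Helly's selection theorem, the corresponding admissible functions converge pointwise along a subsequence. Thus $p_N(y)$ has the form (7) with an admissible $g$.

Let $w_0=\inf\{w:g(w)>0\}$, with $w_0=1$ if $g\equiv0$. On $(w_0,1)$ the function $k(w)=w-g(w)$ is nonincreasing and satisfies $0\le k(w)\le w$. Hence $k\le w_0$. This proves (9) with $w_0$ in place of $v$. Replacing $k$ by the constants $w_0$ and $0$ gives (10) with the same substitution. In particular, $p_N(y)^{1/N}\to1-w_0$.

To see that $w_0=v$, it is now enough to prove

$$(1-v)^N\le p_N(y)\le\binom Nd(1-v)^{N-d}.$$

The first inequality follows by testing a fixed $x$. The second follows by the argument of [6]. Let $y'<y$, and suppose that the closed sets $\{f_{\delta^{(i)}}\le y'\}$, $i\le N$, meet. Their common point of least norm is also the common point of least norm of some $d$ of them, by Helly's theorem applied to the sets together with an open ball. For a fixed choice of $d$ sets, each of the others contains that point with conditional probability at most $1-v$. Take a union bound and let $y'\uparrow y$. ∎

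**Lemma 5.** *Suppose that $Nv(b_N)\to1$. There are a profile $\kappa$ and a subsequence along which*

$$p_{\lfloor sN\rfloor}(b_N)\to\varphi_\kappa(s)\quad\text{for all }s>0.$$

*Proof.* Let $v_N=v(b_N)$, and let $k_N$ be given by Proposition 4. The function $\kappa_N(w)=k_N(v_Nw)/v_N$, extended by zero for $w\ge1/v_N$, is a profile. Along a subsequence it converges pointwise to a profile $\kappa$. With $N'=\lfloor sN\rfloor$, formula (9) becomes

$$p_{N'}(b_N)=c_{N'}v_N^{d+1}\int_1^{1/v_N}(1-v_Nw)^{N'-d-1}\big(w-\kappa_N(w)\big)^d\,dw.$$

The factor in front tends to $s^{d+1}/d!$. For large $N$ the integrand is at most $w^de^{-sw/2}$, so dominated convergence applies. ∎

## 4. Limit laws of the value $y_N^*$

### 4.1. Necessity

The first lemma shows that bounds like (5) leave no freedom in $\gamma$, location, or scale.

**Lemma 6.** *Given a distribution function $G$, there is at most one triple $(\gamma,a,b)$, $a>0$, such that $r(t)=r_\gamma((t-b)/a)$ satisfies $e^{-r}\le G\le Q(r)$.*

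*Proof.* The inequalities imply that the interval $(t_-,t_+)=\{0<r<\infty\}$ equals $\{0<G<1\}$. Since $-\log Q(s)\sim s$ as $s\to\infty$, they also imply

$$r(t)\sim-\log G(t)\quad\text{as }t\downarrow t_-.\tag{11}$$

There are three cases.

- If $t_-$ is finite, then $\gamma>0$ and $r(t)=c\,(t-t_-)^{-1/\gamma}$.
- If $t_+$ is finite, then $\gamma<0$ and $r(t)=c\,(t_+-t)^{-1/\gamma}$.
- If neither is finite, then $\gamma=0$ and $r(t)=c\,e^{-t/a}$.

In each case (11) determines the two unknown constants. Together with the endpoints, they determine $(\gamma,a,b)$. ∎

The next proposition is the key step. It shows that a limit law for the scenario problem forces the chance-constrained problem to vary regularly.

**Proposition 7.** *Suppose that (4) holds with $G$ nondegenerate. There are $\gamma,b\in\mathbb R$ and $a>0$ such that, after replacing $(a_N,b_N)$ by $(aa_N,\,b_N+ba_N)$,*

$$N\,v(b_N+a_Nt)\to r_\gamma(t)\quad(t\in\mathbb R),\qquad \frac{J(s/N)-b_N}{a_N}\to h_\gamma(s)\quad(s>0).\tag{12}$$

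*Proof.* Let $\rho_N(t)=Nv(b_N+a_Nt)$. By Helly's selection theorem and a diagonal argument, every subsequence has a further subsequence along which

$$\rho_N(t)\to r(t)\in[0,\infty],\qquad p_{mN}(b_N+a_Nt)\to G_m(t)$$

for all $t\in\mathbb R$ and $m\in\mathbb N$. Replace these monotone limits by their right-continuous versions. Then $G_1=G$, and (10) gives

$$e^{-mr}\le G_m\le Q(mr).\tag{13}$$

The case $m=1$ shows that $r(t)\to\infty$ as $t\to-\infty$, that $r(t)\to0$ as $t\to+\infty$, and that $0<r<\infty$ on some interval. Therefore $F=e^{-r}$ and all the $G_m$ are nondegenerate distribution functions.

Along the subsequence, $G_m$ and $G$ are limits of two affine normalizations of $y^*_{mN}$. By convergence of types, $G_m=G\circ A_m$ for some increasing affine map $A_m$.

Now take $m$th roots in (13). Since $Q(ms)^{1/m}\to e^{-s}$ for every $s\in[0,\infty]$, we get $G_m^{1/m}\to F$ pointwise. For fixed $j\in\mathbb N$ it follows that, as $m\to\infty$,

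$$G^{1/m}\circ A_m\to F,\qquad G^{1/m}\circ A_{jm}=\big(G_{jm}^{1/(jm)}\big)^j\to F^j.$$

Apply convergence of types again, this time to the sequence of distribution functions $G^{1/m}$. It shows that $F^j$ has the type of $F$. So $F$ is max-stable, and $r(t)=r_\gamma((t-b)/a)$ for some $(\gamma,a,b)$.

By (13) with $m=1$ and Lemma 6, this triple depends only on $G$, not on the subsequence. Since $r$ is continuous, $\rho_N\to r$ pointwise along the whole sequence. This is the first limit in (12). The second follows from it by (6). ∎

**Theorem 8.** *Under Assumption 1, every limit law of $y_N^*$ has the type of $G_{\gamma,\kappa}$ for exactly one $\gamma\in\mathbb R$ and one profile $\kappa$. With the constants of (12), the limit is $G_{\gamma,\kappa}$ itself.*

*Proof.* Normalize as in Proposition 7, and keep the notation $\rho_N(t)=Nv(b_N+a_Nt)$. Since $\rho_N(0)\to1$, Lemma 5 provides a profile $\kappa$ and a subsequence.

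Fix $s>0$, and let $N'=\lfloor sN\rfloor$ and $t_N=(b_N-b_{N'})/a_{N'}$. Then

$$\rho_{N'}(t_N)=N'v(b_N)\to s.$$

The functions $\rho_{N'}$ are monotone and tend to $r_\gamma$, which is strictly decreasing near $h_\gamma(s)$. Hence $t_N\to h_\gamma(s)$. If $G$ is continuous at $h_\gamma(s)$, then along the subsequence

$$\varphi_\kappa(s)=\lim p_{N'}(b_N)=\lim p_{N'}(b_{N'}+a_{N'}t_N)=G(h_\gamma(s)).$$

Thus $G=\varphi_\kappa\circ r_\gamma$ on a dense subset of $\{0<r_\gamma<\infty\}$. By continuity of $\varphi_\kappa$ and monotonicity of $G$, the identity holds on the whole interval. Outside the interval it follows from (13).

For uniqueness, (5) and Lemma 6 show that a law of type $G_{\gamma,\kappa}$ determines $\gamma$, the location, and the scale. It therefore determines $\varphi_\kappa$, and uniqueness of the Laplace transform determines $\kappa$. ∎

**Corollary 9.** *No limit law of $y_N^*$ is symmetric about a point. In particular, none is Gaussian.*

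*Proof.* If $\gamma\ne0$, the support of $G_{\gamma,\kappa}$ is bounded on exactly one side. If $\gamma=0$, then as $t\to\infty$, (5) gives $-\log G_{0,\kappa}(-t)\sim e^t$. On the other side it gives $1-G_{0,\kappa}(t)\ge1-Q(e^{-t})\sim e^{-(d+1)t}/(d+1)!$. ∎

The next corollary describes the error in Theorem 1.

**Corollary 10.** *Let Assumptions 1 and 2 hold, and suppose that $y_N^*$ has a limit law of type $G_{\gamma,\kappa}$. If $\gamma>0$, then $\mathbf L\equiv+\infty$. If $\gamma<0$, then $y^{**}$ is finite and*

$$\mathsf P^N\left[\frac{y^{**}-y_N^*}{y^{**}-J(1/N)}>s^{|\gamma|}\right]\to\varphi_\kappa(s)\quad\text{for all }s>0.$$

*Proof.* By (6) and (10), $p_N(y)=1$ for $y>J(0+)$, and $p_N(y)\to0$ for $y<J(0+)$. Hence $J(0+)=y^{**}$ by Theorem 1.

By (12) and monotonicity, $U(z)=J(1/z)$ satisfies $(U(zx)-U(z))/a_{\lfloor z\rfloor}\to(x^\gamma-1)/\gamma$ as $z\to\infty$. For such a function, [10, Lemma 1.2.9] states that $U(\infty)=\infty$ if $\gamma>0$. If $\gamma<0$, it states that $U(\infty)<\infty$ and $(U(\infty)-U(N))/a_N\to1/|\gamma|$.

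Also $(J(1/N)-b_N)/a_N\to0$. So for $\gamma<0$ the ratio in the statement equals $1+\gamma(y_N^*-b_N)/a_N$, up to a term that vanishes in probability. Theorem 8 concludes the proof. ∎

### 4.2. Sufficiency

I first write $G_{\gamma,\kappa}$ as the law of a monotone function of $d+1$ independent exponential variables. That function has no useful convexity, so I then modify it in a way that creates convexity and disappears in the limit.

**Lemma 11.** *For a profile $\kappa$ and $0<u\le w$, let $T(u,w)$ be the length of the interval $\{c\in(0,w):c\,\kappa(w/c)<u\}$. Then $T$ is continuous, nondecreasing in both arguments, and positively homogeneous of degree one, and $u\le T(u,w)\le w$. If $E_0,\dots,E_d$ are independent standard exponential variables, then*

$$\Pr[T(E_0,E_0+\dots+E_d)>s]=\varphi_\kappa(s).$$

*Proof.* The map $c\mapsto c\,\kappa(w/c)$ is nondecreasing and bounded by $c$. So the set in the definition is an interval containing $(0,u)$. Monotonicity and homogeneity are immediate. They imply continuity, because changing each argument by a factor at most $\lambda$ changes $T$ by a factor at most $\lambda$.

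The pair $(E_0,\sum_jE_j)$ has density $e^{-w}(w-u)^{d-1}/(d-1)!$ on $0<u<w$. The set $\{w>s,\ u>s\kappa(w/s)\}$ therefore has probability

$$\frac1{d!}\int_s^\infty e^{-w}\big(w-s\kappa(w/s)\big)^d\,dw=\varphi_\kappa(s).$$

This set lies between $\{T>s\}$ and $\{T\ge s\}$. Since $\varphi_\kappa$ is continuous, the claim follows. ∎

**Lemma 12.** *Let $q:[0,\infty)^d\to\mathbb R$ be bounded, continuous, and nonincreasing in each coordinate, with convex sublevel sets. Then $x\mapsto\int_0^1q(x/\xi)\,d\xi$ is convex, continuous, and nonincreasing in each coordinate.*

*Proof.* Only convexity needs an argument. If $q_-\le q\le q_+$, then $q=q_+-\int_{q_-}^{q_+}\mathbb 1(q\le t)\,dt$. It is therefore enough to show that

$$\pi(x)=\text{length of }\{\xi\in(0,1):x\in\xi C\}$$

is concave for every sublevel set $C$. Since $C$ is closed under increasing coordinates, the set in braces is an initial interval of $(0,1)$.

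Let $\lambda\in(0,1)$ and $x''=\lambda x+(1-\lambda)x'$. If $x\in\xi C$ and $x'\in\xi'C$, then $x''\in(\lambda\xi+(1-\lambda)\xi')C$ by convexity. This proves the concavity inequality when $\pi(x),\pi(x')>0$. If instead $\pi(x)=0$ and $x'\in\xi'C$, use $x''\ge(1-\lambda)x'\in(1-\lambda)\xi'C$. ∎

**Theorem 13.** *For every $d\ge1$, $\gamma\in\mathbb R$, and profile $\kappa$, there is a problem on $\mathcal X=[0,1]^d$ that satisfies Assumptions 1 and 2 and has the limit law $G_{\gamma,\kappa}$.*

*Proof. Construction.* Let $H=h_\gamma\circ T$. Define

$$\sigma(z)=\frac1{\max\{2,\log(1/z)\}}\quad(z>0),\qquad\sigma(0)=0.$$

This function is continuous and nondecreasing. It is also concave: it is constant on $[e^{-2},\infty)$, and $\sigma''=\sigma^2(2\sigma-1)/z^2\le0$ on $(0,e^{-2})$.

Let $\delta=(j,u)$ be uniform on $\{0,\dots,d\}\times(0,\frac12)$. Put $c_0=h_\gamma((d+1)/2)$ and

$$f_{(0,u)}(x)=\int_0^1H\Big(u,\ u+\sum_{j=1}^d\sigma(x_j/\xi)\Big)d\xi,\qquad f_{(j,u)}(x)=\begin{cases}c_0&\text{if }x_j\le e^{-1/u},\\+\infty&\text{otherwise}\end{cases}\quad(j\ge1).$$

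The function $x\mapsto H(u,u+\sum_j\sigma(x_j))$ is a continuous nonincreasing function of a concave nondecreasing one, with values in $[c_0,h_\gamma(u)]$. By Lemma 12, $f_{(0,u)}$ is convex and continuous, so Assumption 1 holds. Assumption 2 holds because $\mathcal X$ is compact and every $f_\delta$ is finite at $0$.

*The scenario value.* With probability tending to one, every $j$ appears in the sample. Let $u_j$ be the least $u$ among the scenarios of kind $j$. The function $f_{(0,u)}(x)$ is at least $c_0$ and is nonincreasing in $u$ and in each $x_j$. Hence

$$y_N^*=f_{(0,u_0)}\big(e^{-1/u_1},\dots,e^{-1/u_d}\big).$$

Put $m=2N/(d+1)$ and $E_j^N=mu_j$. For fixed $t_j\ge0$ and large $N$,

$$\mathsf P^N[E_j^N>t_j\text{ for all }j]=\Big(1-\sum_jt_j/N\Big)^N.$$

So $(E_j^N)_j$ converges in law to independent standard exponentials $(E_j)_j$. By Skorokhod's representation we may assume that it converges almost surely.

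*The limit.* Use the homogeneity of $T$ and the identity $h_\gamma(s/m)=m^\gamma h_\gamma(s)+h_\gamma(1/m)$. With $\ell=\log(1/\xi)$, they give

$$\frac{y_N^*-h_\gamma(1/m)}{m^\gamma}=\int_0^1H\Big(E_0^N,\ E_0^N+\sum_{j=1}^d\frac m{\max\{2,\,1/u_j-\ell\}}\Big)d\xi.$$

For fixed $\xi$, the $j$th fraction tends to $E_j$. It always lies between $E_j^N$ and $(1+\ell/2)E_j^N$, because $1/u_j\ge2$ and

$$1/u_j\le\max\{2,1/u_j-\ell\}+\ell\le(1+\ell/2)\max\{2,1/u_j-\ell\}.$$

The integrand therefore lies between $h_\gamma\big((1+\ell/2)\sum_{j=0}^dE_j^N\big)$ and $h_\gamma(E_0^N)$. Every power of $1+\ell/2$ is integrable in $\xi$. By dominated convergence, the integral tends to $h_\gamma(T(E_0,E_0+\dots+E_d))$. By Lemma 11, this variable has distribution function $G_{\gamma,\kappa}$. ∎

## 5. Limit laws of the solution $x_N^*$

With probability at least exponentially small in $s$, a solution survives the multiplication of the sample size by $s$. On that event it keeps its old error, which is large on the new scale. Fast convergence must therefore show in the tails of the limit law.

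**Theorem 14.** *Let Assumptions 1 and 2 hold, and let $\psi:\mathcal X\to\mathbb R$ be Borel. Suppose that $(\psi(x_N^*)-b_N)/a_N\Rightarrow W$, where $a_N>0$ and $W$ is not constant. Suppose also that, for some $c,p>0$,*

$$\Pr[|W|\ge t]\le\exp(-ct^p)\quad\text{for all large }t.$$

*Then*

$$\liminf_{N\to\infty}\frac{\log a_N}{\log N}\ge-\frac1p.$$

*Proof.* Let $\mathcal C_N$ be the event that $\hat f_N$ is coercive, so that $\mathsf P^N[\mathcal C_N]\to1$. Let $V_N=\mathsf P[f_\delta(x_N^*)>y_N^*]$. I use the bound of Calafiore and Campi [5],

$$\mathsf E[V_N\mathbb 1(\mathcal C_N)]\le\frac{d+1}{N+1}.\tag{14}$$

To check it in this setting, order the points $(x,y)$ first by $y$ and then lexicographically by $x$. The points preceding a given one form a convex set. By Helly's theorem in $\mathbb R^{d+1}$, the solution for $N+1$ scenarios is already the first feasible point for at most $d+1$ of them. So at most $d+1$ scenarios are violated by the solution computed from the others, and exchangeability gives (14).

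Choose $q>0$ and $t_1<t_2$ with $\Pr[W<t_1]>2q$ and $\Pr[W>t_2]>2q$. Put $\eta=(t_2-t_1)/2$ and $\lambda=2(d+1)/q$. For all large $N$, uniformly in $b\in\mathbb R$,

$$\mathsf P^N[|\psi(x_N^*)-b|\ge\eta a_N]\ge2q.$$

By (14) and Markov's inequality, the intersection of this event with $\mathcal C_N\cap\{V_N\le\lambda/N\}$ has probability at least $q$ for large $N$.

Let $s\ge2$ be an integer and let $N\le N'\le sN$. On $\mathcal C_N$, if $(x_N^*,y_N^*)$ violates none of the next $N'-N$ scenarios, then $x_{N'}^*=x_N^*$. Taking $b=b_{N'}$, we obtain for large $N$

$$\mathsf P^{N'}[|\psi(x_{N'}^*)-b_{N'}|\ge\eta a_N]\ge q(1-\lambda/N)^{sN}\ge qe^{-2\lambda s}.\tag{15}$$

Put $\tau_s=(3\lambda s/c)^{1/p}$. If $s$ is large, then $\tau_s>\eta$ and $\Pr[|W|\ge\tau_s]\le e^{-3\lambda s}<qe^{-2\lambda s}$. By the portmanteau theorem, for all large $N'$,

$$\mathsf P^{N'}[|\psi(x_{N'}^*)-b_{N'}|\ge\tau_sa_{N'}]<qe^{-2\lambda s}.$$

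Comparing with (15), we find $N_s$ such that $a_{N'}>(\eta/\tau_s)a_N$ whenever $N_s\le N\le N'\le sN$. Iterating gives $a_N\ge a_{N_s}(\eta/\tau_s)^{1+\log N/\log s}$ for $N\ge N_s$. Thus

$$\liminf_{N\to\infty}\frac{\log a_N}{\log N}\ge-\frac{\log(\tau_s/\eta)}{\log s},$$

and the right-hand side tends to $-1/p$ as $s\to\infty$. ∎

**Proposition 15.** *Let $\alpha>0$, let $Z$ be a random vector in $\mathbb R^d$, and let $E$ be an independent standard exponential variable. There is a problem satisfying Assumptions 1 and 2, with finite strictly convex functions and unique essential solution $x^{**}=0$, such that $N^\alpha x_N^*\Rightarrow E^\alpha Z$.*

*Proof.* Let $\mathcal X$ be the closed Euclidean unit ball. Let $\delta=(u,\zeta)$, where $u$ is uniform on $(0,1)$ and $\zeta$ is an independent copy of $Z$. Put $c_\delta=u^\alpha\zeta$ if $\|\zeta\|\le u^{-\alpha/2}$, and $c_\delta=0$ otherwise, so that $\|c_\delta\|\le u^{\alpha/2}$. With $\nu=\max\{2,4/\alpha\}$, define

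$$f_\delta(x)=\tfrac12\big(\|x-c_\delta\|/2\big)^\nu-u.$$

Then $\mathbf L(0)\le0$, and letting $u\to0$ shows that $\mathbf L(x)\ge\frac12(\|x\|/2)^\nu$. So $0$ is the unique minimizer of $\mathbf L$.

Let $u_1<u_2$ be the two least values of $u$ in the sample, and let $c_1$ be the center of the scenario with $u=u_1$. Every other sampled scenario satisfies $\|c_1-c_\delta\|\le2u^{\alpha/2}$, hence

$$f_\delta(c_1)\le u^2/2-u\le u_2^2/2-u_2.$$

The last quantity is at most $-u_1$ with probability tending to one, because $N(u_2-u_1)\Rightarrow E$ and $Nu_2^2\to0$ in probability. On that event $x_N^*=c_1$. Finally, $N^\alpha c_1\Rightarrow E^\alpha Z$. ∎

Take $\alpha=1/p$ and a deterministic unit vector $Z$. The limit then has norm with tail $\exp(-t^p)$, so Theorem 14 is sharp for every $p$. The Gaussian case has an exact answer as well.

**Corollary 16.** *Let $d\ge1$ and $\alpha>0$. The following are equivalent.*

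1. *For some problem in dimension $d$ satisfying Assumptions 1 and 2, and some constants $b_N$, the first coordinate of the solution satisfies $N^\alpha(x^*_{N,1}-b_N)\Rightarrow\mathcal N(0,1)$.*
2. *$\alpha\le1/2$.*

*If $d\le2$ and $\alpha\le1/2$, one can obtain $N^\alpha(x_N^*-x^{**})\Rightarrow\mathcal N(0,I_d)$.*

*Proof.* Theorem 14 with $p=2$ shows that the first statement implies the second.

Conversely, let $\alpha\le1/2$. Let $S$ be a positive stable variable, independent of $E$, with Laplace transform $\exp(-t^{2\alpha})$. For $\alpha=1/2$ this means $S=1$. Then $\Pr[E/S>t]=\exp(-t^{2\alpha})$, so $(E/S)^{2\alpha}$ is standard exponential. With an independent uniform angle $\vartheta$, take

$$Z=\sqrt2\,S^{-\alpha}(\cos\vartheta,\sin\vartheta,0,\dots,0),$$

keeping only the first entry if $d=1$. By the Box–Muller representation, the first $\min\{d,2\}$ coordinates of $E^\alpha Z$ are independent standard Gaussian variables. Apply Proposition 15. ∎

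## 6. Programs with random constraint sets

Scenario programs are often written as

$$\inf_{\theta\in\Theta}c^\top\theta\quad\text{subject to}\quad\theta\in\Theta_{\delta^{(i)}},\ i=1,\dots,N.\tag{16}$$

Here $c\ne0$, the sets $\Theta_\delta\subseteq\Theta\subseteq\mathbb R^d$ are closed and convex, and $\delta\mapsto\Theta_\delta$ has a measurable graph. This is the instance of (1) in which $f_\delta(\theta)$ equals $c^\top\theta$ on $\Theta_\delta$ and $+\infty$ elsewhere. For feasible programs the list of limit laws is smaller, because one of the $d$ directions is taken up by the cost.

**Theorem 17.** *Let $d\ge2$. Among the programs (16) that are almost surely feasible for every $N$, the limit laws of the optimal value are exactly the laws of type $G_{\gamma,\kappa}$, with $d-1$ in place of $d$ in Definition 2.*

*Proof.* Consider a feasible sample of size $n$, a feasible point $\theta_0$, and the sets $C_i=\Theta_{\delta^{(i)}}\cap\{c^\top\theta<y\}$. If $c^\top\theta_0<y$, they all meet.

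Otherwise, choose a point in each nonempty intersection of the $C_i$, and choose $y'<y$ above the costs of these finitely many points. Joining each of them to $\theta_0$ shows that a subfamily of the $C_i$ meets if and only if the corresponding sections $\Theta_{\delta^{(i)}}\cap\{c^\top\theta=y'\}$ meet.

In both cases the nerve is that of a family of convex sets in $\mathbb R^{d-1}$. Lemma 3 thus applies with $d-1$. So does Proposition 4, since the identification $w_0=v$ uses only the limit of $p_N(y)^{1/N}$. The proofs of Lemma 5, Proposition 7, and Theorem 8 use the dimension only through Proposition 4, and necessity follows.

For sufficiency, write the problems of Theorem 13 in dimension $d-1$ in epigraphical form. ∎

## 7. Conclusions

The value of a convex scenario problem obeys an extremal types theorem. Its limit laws are indexed by a number $\gamma$, inherited from the chance-constrained problem, and by a monotone profile $\kappa$. The value is never asymptotically Gaussian. A coordinate of the solution can be, but only with rate exponent at most $1/2$.

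Three questions remain open here.

- Theorem 13 uses hard constraints and nonlinear functions. Which profiles occur when every $f_\delta$ is affine?
- Section 5 gives the sharp relation between rate and tails, but not a list of all the limit laws of $N^\alpha(x_N^*-x^{**})$. In particular, is a nonsingular Gaussian limit possible at rate $N^{-1/2}$ when $d\ge3$?
- Can $\gamma$ and $\kappa$ be estimated accurately enough to turn Corollary 10 into a confidence interval for the essential robust value?

## References

[1] P. Baxendale and T.-K. L. Wong, *Random concave functions*, arXiv:1910.13668.

[2] J. Blanchet, J. Jorritsma, and B. Zwart, *Optimization under rare events: Scaling laws for linear chance-constrained programs*, preprint, 2024.

[3] W. Bruns and J. Herzog, *Cohen–Macaulay Rings*, rev. ed., Cambridge University Press, Cambridge, 1998.

[4] G. C. Calafiore, *Random convex programs*, SIAM J. Optim., 20 (2010), pp. 3427–3464.

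[5] G. C. Calafiore and M. C. Campi, *Uncertain convex programs: Randomized solutions and confidence levels*, Math. Program., 102 (2005), pp. 25–46.

[6] G. C. Calafiore and M. C. Campi, *The scenario approach to robust control design*, IEEE Trans. Automat. Control, 51 (2006), pp. 742–753.

[7] M. C. Campi and S. Garatti, *The exact feasibility of randomized solutions of uncertain convex programs*, SIAM J. Optim., 19 (2008), pp. 1211–1230.

[8] V. Chernozhukov, *Extremal quantile regression*, Ann. Statist., 33 (2005), pp. 806–839.

[9] J. Choi, A. Deo, C. Lagoa, and A. Subramanyam, *Decision scaling for rare chance-constrained programs*, arXiv:2603.17344.

[10] L. de Haan and A. Ferreira, *Extreme Value Theory: An Introduction*, Springer, New York, 2006.

[11] G. Kalai, *Characterization of f-vectors of families of convex sets in $\mathbb R^d$. Part I: Necessity of Eckhoff's conditions*, Israel J. Math., 48 (1984), pp. 175–195.

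[12] G. Kalai and R. Meshulam, *Intersections of Leray complexes and regularity of monomial ideals*, J. Combin. Theory Ser. A, 113 (2006), pp. 1586–1592.

[13] T. Kanamori and A. Takeda, *Worst-case violation of sampled convex programs for optimization with uncertainty*, J. Optim. Theory Appl., 152 (2012), pp. 171–197.

[14] K. Knight, *Limiting distributions of linear programming estimators*, Extremes, 4 (2001), pp. 87–103.

[15] M. R. Leadbetter, G. Lindgren, and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*, Springer, New York, 1983.

[16] M. Meitz and A. Shapiro, *Minimax asymptotics*, arXiv:2504.11269.

[17] E. Miller and B. Sturmfels, *Combinatorial Commutative Algebra*, Springer, New York, 2005.

[18] P. Mohajerin Esfahani, T. Sutter, and J. Lygeros, *Performance bounds for the scenario approach and an extension to a class of non-convex programs*, IEEE Trans. Automat. Control, 60 (2015), pp. 46–58.

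[19] G. Ch. Pflug, *Asymptotic stochastic programs*, Math. Oper. Res., 20 (1995), pp. 769–789.

[20] F. A. Ramponi, *Consistency of the scenario approach*, SIAM J. Optim., 28 (2018), pp. 135–162.

[21] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[22] U. Wagner and E. Welzl, *A continuous analogue of the upper bound theorem*, Discrete Comput. Geom., 26 (2001), pp. 205–219.

[23] Z. Wang and R. M. Jungers, *Probabilistic guarantees on the objective value for the scenario approach via sensitivity analysis*, arXiv:2204.08733.
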